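\documentclass{article}
\usepackage[a4paper,hmargin={2.54cm,2.54cm},vmargin={3.17cm,3.17cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\allowdisplaybreaks

\title{\textbf{Inertial Bregman Proximal Gradient Algorithm with Arbitrarily Varying Step Sizes: Global Convergence and Optimal Inertia}}
\author{Claude}
\date{Autonomous unpublished manuscript}

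\begin{document}
\maketitle

\begin{abstract}
We study the inertial Bregman proximal gradient algorithm for the sum of two nonconvex functions $f+g$, where $f$ is $L$-smooth adaptable with respect to a $\sigma$-strongly convex kernel $h$. For step sizes varying in $[\lo,\hi]$, the known global convergence theorem bounds the inertia by a multiple of $\lo/\hi$. We remove this ratio when $h+\hi g$ is convex. Under the Kurdyka--{\L}ojasiewicz property, constant or nondecreasing inertia with supremum below $\frac{\sigma}{3}(1-\hi L)$ gives convergence to a critical point for \emph{every} nonsummable sequence of step sizes in $(0,\hi]$. The length is finite if the step sizes are bounded away from zero. The constant $1/3$ is optimal, even for $f=0$ and convex polyhedral $g$. For arbitrary lower semicontinuous $g$ we determine the exact inertia threshold in closed form. It has order $(\lo/\hi)^{1/2}$ as $\lo\to0$.
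\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\tag{P}
\inf\{\Psi(x):=f(x)+g(x):x\in\R^d\},
\end{equation}
where $f$ is continuously differentiable, $g$ is proper and lower semicontinuous, and neither has to be convex. The Bregman proximal gradient method \cite{BBT,BSTV} treats such problems without a globally Lipschitz gradient, by comparing $f$ with a convex kernel $h$.

Zhang, Zhang and Peng \cite{ZZP} added a heavy-ball term $\beta_k(x^k-x^{k-1})$ to this method. Their algorithm, iBPG, has step sizes $\lambda_k\in[\lo,\hi]$ with $\lo>0$ and inertial parameters $\beta_k\in[0,\bb]$. Their main result \cite[Theorem 2]{ZZP} gives finite length and convergence to a critical point under a Kurdyka--{\L}ojasiewicz (KL) assumption, provided that
\begin{equation}\label{eq:old}
\bb<\beta_{\rm old}:=\frac{\sigma}{2}\,\frac{\lo}{\hi}\,(1-\hi L).
\end{equation}
A condition of the same form appears in \cite{BCL} for Lipschitz gradients. Because of the factor $\lo/\hi$, almost no inertia is allowed when the step sizes range over several orders of magnitude.

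Other convergence theorems for nonconvex inertial proximal methods restrict how the parameters may change. The analysis of iPiano \cite{iPiano} requires a certain combination of step size and inertia to be monotone. The parameters are constant in \cite{Ochs} and eventually constant in \cite{Godeme}, while \cite{CoCaIn} uses nonincreasing step sizes and backtracks on the inertia. Among recent results, \cite{CFS} treats kernels with a boundary but has no inertia, and \cite{AS} allows inertia with vanishing step sizes and obtains accumulation at stationary points.

For monotone problems more is known. Alvarez and Attouch \cite{AA} proved that the inertial proximal point method converges for nondecreasing $\beta_k\le\bb<1/3$ and any step sizes bounded away from zero. Their proof measures the distance to a fixed solution, and this argument is not available for (P). We know of no comparable theorem for nonconvex composite problems.

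\textbf{Outline and Contributions.} Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the following results, which are proved in the Appendix.
\begin{enumerate}[(1)]
\item \emph{No ratio condition when the subproblems are convex.} Suppose that $h+\hi g$ is convex, while $f$ and $\Psi$ may be nonconvex. Then \eqref{eq:old} can be replaced by $\bb<\frac\sigma3(1-\hi L)$, for nondecreasing $\beta_k$ with any kernel and for arbitrary $\beta_k$ with the Euclidean kernel. Convergence to a critical point persists when $\inf_k\lambda_k=0$, as long as $\sum_k\lambda_k=\infty$ (Theorem \ref{thm:main}).
\item \emph{The constant $1/3$ is optimal.} For each $\beta\in(\sigma/3,\sigma)$ the method can cycle on a convex polyhedral problem, however small $\hi$ is (Theorem \ref{thm:sharp}(ii)). Thus the constant of \cite{AA} cannot be improved even for subdifferential operators.
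\item \emph{The exact threshold for arbitrary $g$.} In the full setting of \cite{ZZP}, the bound $\beta_{\rm old}$ can be replaced by an explicit number $\beta^*\ge(\hi/\lo)^{1/2}\beta_{\rm old}$, and by no larger number (Theorems \ref{thm:main} and \ref{thm:sharp}(i)).
\end{enumerate}

The main tool for (1) is a merit function that does not depend on the current step size. We add a Bregman version of the Alvarez--Attouch energy to $\Psi$ and minimize over the reference point. The use of such an envelope as a potential comes from Davis and Drusvyatskiy \cite{DD}; see \cite{ZH} for Bregman distances and \cite{MJ} for momentum. We also use the weights of Attouch and Cabot \cite{AC} for variable inertia, the KL argument of \cite{AB,ABS}, and the grouping of iterations into time windows from \cite{Tadic,QMM}. The examples follow the known strategy of prescribing an orbit first and interpolating a function afterwards; compare \cite{BDLM,GTD}.

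\section{Preliminaries}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, and set $\dist(0,\emptyset)=\infty$. The letters $c,C$ denote positive constants that do not depend on the iteration counter and may change from line to line.

For $x\in\dom\Psi$, the Fr\'echet subdifferential $\hat\partial\Psi(x)$ consists of all $v$ with $\Psi(u)\ge\Psi(x)+\ip{v}{u-x}+o(\|u-x\|)$. The limiting subdifferential $\partial\Psi(x)$ consists of all limits of vectors $v^n\in\hat\partial\Psi(w^n)$ with $w^n\to x$ and $\Psi(w^n)\to\Psi(x)$. The point $x$ is \emph{critical} if $0\in\partial\Psi(x)$.

\begin{definition}\label{def:KL}
The function $\Psi$ has the \emph{KL property} at $\tilde x\in\dom\Psi$ if there are $\eta>0$, a neighborhood $U$ of $\tilde x$ and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$, $\psi\in C^1(0,\eta)$ and $\psi'>0$, such that
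\[
\psi'(\Psi(x)-\Psi(\tilde x))\,\dist(0,\hat\partial\Psi(x))\ge1
\quad\text{whenever }x\in U\text{ and }0<\Psi(x)-\Psi(\tilde x)<\eta .
\]
\end{definition}

The usual definition uses $\partial\Psi$ and implies this one. In particular, the property holds for lower semicontinuous semialgebraic or o-minimally definable functions; see \cite{ABS}.

\subsection{Smooth Adaptable Functions}
For a differentiable function $\phi$, let $D_\phi(u,x):=\phi(u)-\phi(x)-\ip{\nabla\phi(x)}{u-x}$.

\begin{definition}[\cite{BSTV}]
The pair $(f,h)$ is \emph{$L$-smooth adaptable} if $|D_f(u,x)|\le LD_h(u,x)$ for all $u,x\in\R^d$.
\end{definition}

\begin{remark}\label{rem:KL}
In \cite{ZZP} the KL property is assumed for $H_M(x,y)=\Psi(x)+MD_h(x,y)$ at $(\tilde x,\tilde x)$, where $M\ge0$. This implies Definition \ref{def:KL}. Indeed, $H_M(x,y)\ge\Psi(x)$ with equality for $y=x$, so $v\in\hat\partial\Psi(x)$ gives $(v,0)\in\hat\partial H_M(x,x)$.
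\end{remark}

\section{Inertial Bregman Proximal Gradient Algorithm}
The following assumption is in force throughout. Each item follows from the hypotheses of \cite[Theorem 2]{ZZP}.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $h:\R^d\to\R$ is $C^1$ and $\sigma$-strongly convex.
\item $f:\R^d\to\R$ is $C^1$, and $(f,h)$ is $L$-smooth adaptable.
\item $g$ is proper and lower semicontinuous, and $\Psi(x)\to\infty$ as $\|x\|\to\infty$.
\item $\nabla h$ and $\nabla f$ are Lipschitz continuous on bounded sets.
\end{enumerate}
\end{assumption}

\noindent\textbf{Algorithm (iBPG \cite{ZZP}).} Choose $x^{-1}=x^0\in\R^d$, step sizes $0<\lambda_k\le\hi<1/L$ and inertial parameters $0\le\beta_k\le\bb$. With $\Delta^k:=x^k-x^{k-1}$, select for $k=0,1,2,\dots$
\[
x^{k+1}\in\arg\min_{u\in\R^d}\big\{\lambda_kg(u)+\ip{\lambda_k\nabla f(x^k)-\beta_k\Delta^k}{u}+D_h(u,x^k)\big\}.
\]

Up to an additive constant, the function being minimized is
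\begin{equation}\label{eq:Q}
Q_k(u):=\lambda_k\Psi(u)+D_h(u,x^k)-\lambda_kD_f(u,x^k)-\beta_k\ip{\Delta^k}{u-x^k}.
\end{equation}
It is lower semicontinuous and coercive, so the algorithm is well defined. Our convergence results hold for every selection of minimizers.

For $0<\lo\le\hi$ define
\begin{equation}\label{eq:bstar}
\beta^*:=
\begin{cases}
\dfrac\sigma2\,(1-\hi L), &\text{if }\ \hi L\ge\dfrac{\hi-\lo}{\hi+\lo},\\[3mm]
\sigma\,\dfrac{\sqrt{\lo\hi\,\big(1-L(\lo+\hi)\big)}}{\lo+\hi}, &\text{otherwise.}
\end{cases}
\end{equation}
We analyze two parameter rules.
\begin{description}
\item[Rule I.] $\lambda_k\ge\lo>0$ for all $k$, and $\bb<\beta^*$.
\item[Rule II.] The function $h+\hi g$ is convex, $\sum_k\lambda_k=\infty$, and
\[
\bb<\frac\sigma3\,(1-\hi L).
\]
In addition, either (a) $\{\beta_k\}$ is nondecreasing, or (b) $h=\frac\sigma2\|\cdot\|^2$.
\end{description}
The convexity required in Rule II holds for every convex $g$, and for every $\rho$-weakly convex $g$ with $\hi\rho\le\sigma$.

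\begin{remark}\label{rem:compare}
We always have $\beta^*\ge(\hi/\lo)^{1/2}\beta_{\rm old}$ (Appendix A). For example, let $\hi L=1/2$ and $\hi/\lo=100$. Then $\beta_{\rm old}=0.0025\,\sigma$ and $\beta^*\approx0.07\,\sigma$. The bound in Rule II is $\sigma/6$, whatever the ratio.
\end{remark}

\section{Convergence Analysis of iBPG}
Replacing $(h,L,\lambda_k,\beta_k)$ by $(h/\sigma,\sigma L,\lambda_k/\sigma,\beta_k/\sigma)$, and scaling the bounds accordingly, changes neither the iterates nor the two rules. \emph{In the lemmas and in all proofs we therefore take $\sigma=1$.}

Each rule has its own nonincreasing auxiliary sequence $E_k$. For Rule I it is the usual heavy-ball energy with a suitable weight.

\begin{lemma}\label{lem:I}
Under Rule I there are $m,c>0$ such that $E_k:=\Psi(x^k)+\frac m2\|\Delta^k\|^2$ satisfies
\[
E_k-E_{k+1}\ge c\,(\|\Delta^k\|^2+\|\Delta^{k+1}\|^2),\qquad k\ge1 .
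\]
\end{lemma}

For Rule II put $\varepsilon:=1-\hi L-3\bb>0$ and $\theta_k:=\lambda_k/\hi\in(0,1]$. Fix one of the cases (a), (b) that applies, and define
\[
\tau_k:=\begin{cases}1&\text{in case (a)},\\ (1-\bb)(1+\beta_k+\beta_k\beta_{k+1}+\cdots)&\text{in case (b)},\end{cases}
\qquad t_k:=\tau_{k+1}\beta_k .
\]
For constant inertia $\beta_k\equiv\bb$ these are simply $\tau_k=1$ and $t_k=\bb$. Set
\begin{align}
R_k(u)&:=\tau_kD_h(u,x^k)-\frac{t_k}2\|u-x^{k-1}\|^2+t_k\|\Delta^k\|^2,\label{eq:R}\\
E_k&:=\min_{u\in\R^d}\Big\{\Psi(u)+\frac2{\hi}R_k(u)\Big\}.\label{eq:E}
\end{align}

\begin{lemma}\label{lem:II}
Under Rule II we have $R_k(u)\ge\frac16\|u-x^k\|^2$, so the minimum in \eqref{eq:E} is attained at some point $u^k$. For all $k\ge0$,
\begin{equation}\label{eq:descent}
\hi\,(E_k-E_{k+1})\ge\frac\varepsilon3\Big(\theta_k\|u^k-x^k\|^2+\|\Delta^{k+1}\|^2\Big)+\frac{t_k}2\|\Delta^{k+1}-\Delta^k\|^2 .
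\end{equation}
\end{lemma}

Under Rule I we have $E_k\ge\Psi(x^k)$, and under Rule II we have $E_k\ge\Psi(u^k)+\|u^k-x^k\|^2/(3\hi)$. Since $\Psi$ is coercive and bounded below, the two lemmas give the next corollary.

\begin{corollary}\label{cor:bounded}
Under either rule, $E_k$ decreases to a finite limit $\zeta$, the sequence $\{x^k\}$ is bounded, and $\sum_k\|\Delta^k\|^2<\infty$. Under Rule II the sequence $\{u^k\}$ is also bounded.
\end{corollary}

\subsection{Stationary Convergence}
A single very short step says little about stationarity, so we group the iterations into blocks. Under Rule II let $k_0=0$, and let $k_n$ be the first index with $\sum_{k_{n-1}\le k<k_n}\theta_k\ge1$. This sum is less than $2$. Under Rule I let $k_n=n+1$. In both cases put
\[
F_n:=E_{k_n},\qquad s_n:=\sqrt{F_{n-1}-F_n}.
\]

\begin{lemma}\label{lem:blocks}
Under either rule there are points $w^n$ and a constant $C$ such that, for all $n\ge1$,
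\begin{description}
\item[(H1)] $|\Psi(w^n)-F_n|\le Cs_n^2$,
\item[(H2)] $\dist(0,\hat\partial\Psi(w^n))\le Cs_n$,
\item[(H3)] $\|w^{n+1}-w^n\|\le C(s_n+s_{n+1})$,
\item[(H4)] $\|x^k-w^n\|\le C(s_n+s_{n+1})$ for $k_n\le k\le k_{n+1}$.
\end{description}
\end{lemma}

The next result does not use the KL property.

\begin{proposition}\label{prop:stat}
Under either rule, every cluster point $\tilde x$ of $\{x^k\}$ is a cluster point of $\{w^n\}$, is critical, and satisfies $\Psi(\tilde x)=\zeta$. Under Rule II, moreover, for all $K\ge1$,
\[
\min_{1\le k\le K}\|x^k-x^{k-1}\|^2\le\frac{3\hi\,(\Psi(x^0)-\inf\Psi)}{\big(\sigma(1-\hi L)-3\bb\big)K}.
\]
\end{proposition}

\subsection{Global Convergence}
We use a variant of the abstract theorem of \cite{ABS}. In this variant the decreasing quantity only has to be close to a value of $\Psi$, so no KL assumption on the merit function is needed.

\begin{theorem}\label{thm:abstract}
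Let $F_n\downarrow\zeta\in\R$ and $s_n=\sqrt{F_{n-1}-F_n}$, and let $\{w^n\}$ satisfy (H1)--(H3). Suppose that $\{w^n\}$ has a cluster point $\tilde x$ with $\Psi(\tilde x)=\zeta$ at which $\Psi$ has the KL property. Then $\sum_ns_n<\infty$ and $w^n\to\tilde x$.
\end{theorem}

Our main result follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\{x^k\}$ be generated by iBPG under Rule I or Rule II. Suppose that $\Psi$ has the KL property at some cluster point $\tilde x$ of $\{x^k\}$.
\begin{enumerate}[(i)]
\item The whole sequence converges to $\tilde x$, and $\tilde x$ is a critical point of $\Psi$.
\item If $\inf_k\lambda_k>0$, then $\sum_k\|x^k-x^{k-1}\|<\infty$. More generally, this holds if $\inf_k(\lambda_k+\dots+\lambda_{k+p})>0$ for some integer $p\ge0$.
\item Suppose that $\psi(t)=ct^{1-\vartheta}$ with $\vartheta\in[\frac12,1)$, and let $T_k=\sum_{i<k}\lambda_i$. If $\vartheta=\frac12$, then $\|x^k-\tilde x\|=O(e^{-c'T_k})$ for some $c'>0$. Otherwise $\|x^k-\tilde x\|=O\big(T_k^{-(1-\vartheta)/(2\vartheta-1)}\big)$.
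\end{enumerate}
\end{theorem}

By Remarks \ref{rem:KL} and \ref{rem:compare}, the case of Rule I already contains \cite[Theorem 2]{ZZP}. It enlarges the admissible inertia whenever $\lo<\hi$, and it needs no Hessian of $h$.

\subsection{Sharpness of the Parameter Rules}

\begin{theorem}\label{thm:sharp}
Let $h=\frac\sigma2\|\cdot\|^2$, $L>0$ and $0<\hi<1/L$.
\begin{enumerate}[(i)]
\item Let $0<\lo\le\hi$, $\bb>\beta^*$, $d=2$ and $f=Lh$. There are a function $g$ whose domain is a finite set, a constant inertia $\beta\in(0,\bb]$ and step sizes $\lambda_k\in\{\lo,\hi\}$ for which iBPG has a nonconstant periodic sequence with $x^{-1}=x^0$.
\item Let $\beta\in(\sigma/3,\sigma)$ and $f=0$. There are a dimension $d$, a convex polyhedral function $g$ with compact domain and periodic step sizes $\lambda_k\in(0,\hi]$ for which iBPG with $\beta_k\equiv\beta$ has a nonconstant periodic sequence with $x^{-1}=x^0$.
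\end{enumerate}
\end{theorem}

Both problems are semialgebraic and satisfy Assumption \ref{ass}. Part (i) shows that $\beta^*$ is the exact threshold for arbitrary $g$. Since $\beta^*\to0$ as $\lo\to0$, it also shows that the convexity of $h+\hi g$ cannot be deleted from Rule II. This example uses the freedom to choose among tied minimizers.

In part (ii) every subproblem has a unique solution. The cycle is caused by the variation of the step sizes: with a constant step size, the same problem is solved for every $\beta<\sigma$ \cite{iPiano}. As $L$ can be taken arbitrarily small, the constant $1/3$ in Rule II cannot be increased.

\begin{remark}
We do not decide the case $\bb=\beta^*$, and we do not claim that the factor $1-\hi L$ in Rule II is optimal. If the step sizes violate the condition of Theorem \ref{thm:main}(ii), we prove convergence and rates but leave finite length open.
\end{remark}

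\section*{Appendix}
Recall that $\sigma=1$, so that $D_h(u,x)\ge\frac12\|u-x\|^2$.

\subsection*{A\quad Proof of Lemma \ref{lem:I} and Remark \ref{rem:compare}}
Put
\[
m_0=\frac1{\lo+\hi}-L,\qquad m_1=\frac{1-\hi L}{2\hi},\qquad m=\max\{m_0,m_1\}>0,\qquad \pi(\lambda)=m\lambda(1-\lambda L-m\lambda).
\]
The first case of \eqref{eq:bstar} is exactly the case $m_1\ge m_0$. Substitution gives $\pi(\hi)=(\beta^*)^2$ in both cases. Moreover,
\begin{equation}\label{eq:pi}
\pi(\lo)-\pi(\hi)=m(\hi^2-\lo^2)(m-m_0)\ge0 .
\end{equation}
Since $\pi$ is concave, $\pi(\lambda)\ge(\beta^*)^2>\bb^2$ on $[\lo,\hi]$.

For $k\ge1$ we have $x^k\in\dom g$, and the inequality $Q_k(x^{k+1})\le Q_k(x^k)$ yields
\[
2\lambda_k(E_k-E_{k+1})\ge m\lambda_k\|\Delta^k\|^2-2\bb\|\Delta^k\|\|\Delta^{k+1}\|+(1-\lambda_kL-m\lambda_k)\|\Delta^{k+1}\|^2 .
\]
This quadratic form has first coefficient $m\lambda_k>0$ and determinant $\pi(\lambda_k)-\bb^2>0$. By compactness it is positive definite uniformly in $\lambda_k\in[\lo,\hi]$. This proves the lemma.

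In the first case of \eqref{eq:bstar} we have $\beta^*=(\hi/\lo)\beta_{\rm old}$. In the second case $m=m_0>m_1$, so \eqref{eq:pi} gives
\[
(\beta^*)^2=\pi(\lo)=m_0\lo\,\frac{\hi}{\lo+\hi}\ge\frac{m_1\lo}2\ge\frac{\lo}{4\hi}(1-\hi L)^2=\frac{\hi}{\lo}\,\beta_{\rm old}^2 .
\]
This proves the remark. \qed

\subsection*{B\quad Proof of Lemma \ref{lem:II}}
\emph{The weights.} In case (a) we have $\tau_k=1$ and $t_k=\beta_k$. In case (b) we have $1-\bb\le\tau_k\le1$ and $\tau_k-t_k=1-\bb$. Since $\bb<1/3$, both cases give
\begin{gather}
\tfrac23\le\tau_k\le1,\qquad 0\le t_k\le\bb-(1-\tau_k),\label{eq:w1}\\
D_h(u,x)-\tfrac{\bb}2\|u-x\|^2\le\tau_{k+1}D_h(u,x)-\tfrac{t_{k+1}}2\|u-x\|^2\le\tau_kD_h(u,x)-\tfrac{t_k}2\|u-x\|^2 .\label{eq:w2}
\end{gather}
Fix $k$ and abbreviate $x=x^k$, $x^+=x^{k+1}$, $\Delta=\Delta^k$, $\Delta^+=\Delta^{k+1}$, $\lambda=\lambda_k$, $\theta=\theta_k$, and
\[
\tau=\tau_{k+1},\qquad t=t_k=\tau\beta_k,\qquad t^+=t_{k+1},\qquad \delta=1-\tau,\qquad e=u-x .
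\]
Expanding \eqref{eq:R} and using \eqref{eq:w2}, we get
\begin{equation}\label{eq:Rlow}
\begin{aligned}
R_k(u)&=\tau_kD_h(u,x)-\tfrac t2\|e\|^2-t\ip\Delta e+\tfrac t2\|\Delta\|^2\\
&\ge\tau D_h(u,x)-\tfrac{t^+}2\|e\|^2-t\ip\Delta e+\tfrac t2\|\Delta\|^2 .
\end{aligned}
\end{equation}
The last two terms sum to at least $-\frac{\bb}2\|e\|^2$. Hence, by \eqref{eq:w2} again,
\begin{equation}\label{eq:Rpos}
R_k(u)\ge D_h(u,x)-\bb\|e\|^2\ge\tfrac16\|e\|^2 .
\end{equation}

\emph{One step.} The function $Q_k-(1-\theta)h$ differs from $\theta(h+\hi g)$ by an affine function, so it is convex. The optimality of $x^+$ therefore gives $Q_k(u)\ge Q_k(x^+)+(1-\theta)D_h(u,x^+)$. Multiply by $\tau$ and use $|D_f|\le LD_h$. For every $u\in\dom g$ we obtain
\begin{equation}\label{eq:three}
\begin{aligned}
\tau\lambda\Psi(x^+)+(1-\theta)\tau D_h(u,x^+)\le{}&\tau\lambda\Psi(u)+\tau(1+\lambda L)D_h(u,x)-t\ip\Delta e\\
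&-\tau(1-\lambda L)D_h(x^+,x)+t\ip\Delta{\Delta^+}.
\end{aligned}
\end{equation}
By definition,
\[
R_{k+1}(u)=\tau D_h(u,x^+)-\tfrac{t^+}2\|e\|^2+t^+\|\Delta^+\|^2 .
\]
In particular $R_{k+1}(x^+)=\frac{t^+}2\|\Delta^+\|^2$. Testing the minimum that defines $E_{k+1}$ at $x^+$ thus gives
\[
\tau\lambda E_{k+1}\le\tau\lambda\Psi(x^+)+\theta t^+\|\Delta^+\|^2 .
\]
Insert these two relations and \eqref{eq:Rlow} into \eqref{eq:three}. The result is
\[
\tau\lambda E_{k+1}+(1-\theta)R_{k+1}(u)\le\tau\lambda\Psi(u)+R_k(u)+\theta A-B,
\]
where
\begin{align*}
A&=\tau\hi L\,D_h(u,x)+\tfrac{t^+}2\|e\|^2,\\
B&=\tau(1-\lambda L)D_h(x^+,x)-\big(t^++\tfrac t2\big)\|\Delta^+\|^2+\tfrac t2\|\Delta^+-\Delta\|^2 .
\end{align*}

\emph{Estimates of $A$ and $B$.} By \eqref{eq:w1}, $t\le\bb$ and $t^+\le\bb-\delta$. Since $1-\lambda L\ge3\bb+\varepsilon$,
\[
\tau(1-\lambda L)-2t^+-t\ge\tau\varepsilon+\delta(2-3\bb)\ge\tfrac23\varepsilon .
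\]
Hence $B\ge\frac\varepsilon3\|\Delta^+\|^2+\frac t2\|\Delta^+-\Delta\|^2$. Next, \eqref{eq:Rpos} gives
\[
(2\tau-1)R_k(u)-A\ge(2\tau-1-\tau\hi L)D_h(u,x)-\big((2\tau-1)\bb+\tfrac{t^+}2\big)\|e\|^2 .
\]
We may replace $D_h(u,x)$ by $\frac12\|e\|^2$ here: in case (a) its coefficient is $1-\hi L>0$, and in case (b) the two are equal. The right side is then at least $\frac12\|e\|^2$ times
\[
(1-2\delta)(1-2\bb)-(1-\delta)(1-3\bb-\varepsilon)-(\bb-\delta)=\tau\varepsilon+\delta\bb\ge\tfrac23\varepsilon .
\]
Altogether, for every $u\in\dom g$,
\begin{equation}\label{eq:master}
\begin{aligned}
\tau\lambda E_{k+1}+(1-\theta)R_{k+1}(u)\le{}&\tau\lambda\Psi(u)+(1-\theta+2\tau\theta)R_k(u)\\
&-\tfrac\varepsilon3\big(\theta\|e\|^2+\|\Delta^+\|^2\big)-\tfrac t2\|\Delta^+-\Delta\|^2 .
\end{aligned}
\end{equation}

\emph{Conclusion.} Take $u=u^k$ and add $\frac{\hi}2(1-\theta)\Psi(u^k)$ to both sides of \eqref{eq:master}. Let $\nu=\frac{\hi}2(1-\theta+2\tau\theta)\in(0,\hi]$. By \eqref{eq:E}, the left side is then at least $\nu E_{k+1}$, and the terms in $\Psi(u^k)$ and $R_k(u^k)$ on the right sum to $\nu E_k$. This proves \eqref{eq:descent}. \qed

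\subsection*{C\quad Proof of Lemma \ref{lem:blocks} and Proposition \ref{prop:stat}}
\textbf{Proof of Lemma \ref{lem:blocks}.} By Corollary \ref{cor:bounded}, all points below lie in one ball. On this ball $\nabla h$ and $\nabla f$ are Lipschitz and $D_h(u,x)\le C\|u-x\|^2$.

\emph{Rule I.} Let $w^n=x^{n+1}$. Lemma \ref{lem:I} gives $\|\Delta^n\|+\|\Delta^{n+1}\|\le Cs_n$, which proves (H1), (H3) and (H4). Fermat's rule for $Q_n$ shows that
\[
\nabla f(x^{n+1})-\nabla f(x^n)+\lambda_n^{-1}\big(\nabla h(x^n)-\nabla h(x^{n+1})+\beta_n\Delta^n\big)\in\hat\partial\Psi(x^{n+1}),
\]
which proves (H2).

\emph{Rule II.} Let $r_k^2=\|u^k-x^k\|^2+t_k\|\Delta^k\|^2$. Since $t_k\|\Delta^k\|^2\le2t_k\|\Delta^{k+1}-\Delta^k\|^2+\|\Delta^{k+1}\|^2$, inequality \eqref{eq:descent} gives
\begin{equation}\label{eq:r}
E_k-E_{k+1}\ge c\,(\theta_kr_k^2+\|\Delta^{k+1}\|^2).
\end{equation}
By \eqref{eq:R}, $0\le R_k(u^k)\le Cr_k^2$ and $\|\nabla R_k(u^k)\|\le Cr_k$. By Fermat's rule, $-\frac2{\hi}\nabla R_k(u^k)\in\hat\partial\Psi(u^k)$.

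Let $i_n$ minimize $r_k$ over $k_{n-1}\le k<k_n$, and put $w^n=u^{i_n}$. Summing \eqref{eq:r} over this block gives $r_{i_n}\le Cs_n$. Also $0\le E_{i_n}-F_n\le s_n^2$. These facts prove (H1) and (H2).

For (H4), apply \eqref{eq:master} with the fixed point $u=w^n$, for $i_n\le k<k_{n+1}$. Dropping the negative terms, we get
\[
R_{k+1}(w^n)\le(1+\theta_k)R_k(w^n)+\theta_kR_{k+1}(w^n)+\tau_{k+1}\lambda_k\big(\Psi(w^n)-E_{k+1}\big).
\]
Here $\Psi(w^n)-E_{k+1}\le E_{i_n}-E_{k+1}\le s_n^2+s_{n+1}^2$. Moreover, by \eqref{eq:R} and \eqref{eq:Rpos},
\[
R_{k+1}(w^n)\le C\big(\|w^n-x^k\|^2+\|\Delta^{k+1}\|^2\big)\le C\big(R_k(w^n)+\|\Delta^{k+1}\|^2\big).
\]
Using this bound in the term $\theta_kR_{k+1}(w^n)$, we obtain
\[
R_{k+1}(w^n)\le(1+C\theta_k)R_k(w^n)+C\|\Delta^{k+1}\|^2+\hi\theta_k(s_n^2+s_{n+1}^2).
\]
Over the range $i_n\le k<k_{n+1}$ we have $\sum\theta_k<4$ and, by \eqref{eq:r}, $\sum\|\Delta^{k+1}\|^2\le C(s_n^2+s_{n+1}^2)$. Iterating from $R_{i_n}(w^n)\le Cs_n^2$ therefore gives $R_k(w^n)\le C(s_n^2+s_{n+1}^2)$ for $i_n\le k\le k_{n+1}$. Now \eqref{eq:Rpos} yields (H4). Finally, $\|w^{n+1}-w^n\|\le r_{i_{n+1}}+\|x^{i_{n+1}}-w^n\|$, which yields (H3). \qed

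\medskip\noindent
\textbf{Proof of Proposition \ref{prop:stat}.} Since $s_n\to0$, (H4) shows that $\tilde x$ is a cluster point of $\{w^n\}$. By (H1), $\Psi(w^n)\to\zeta$, so lower semicontinuity gives $\Psi(\tilde x)\le\zeta$.

For the reverse inequality, take a subsequence along which $x^k\to\tilde x$, and recall that $\Delta^k\to0$. Under Rule I, pass to the limit in $Q_k(x^{k+1})/\lambda_k\le Q_k(\tilde x)/\lambda_k$. Under Rule II, pass to the limit in $E_k\le\Psi(\tilde x)+\frac2{\hi}R_k(\tilde x)$. In both cases $\zeta\le\Psi(\tilde x)$. Thus $\Psi(w^n)\to\Psi(\tilde x)$, and (H2) gives $0\in\partial\Psi(\tilde x)$.

The last estimate follows by summing \eqref{eq:descent}, using $\inf\Psi\le E_K$ and $E_0\le\Psi(x^0)$, and undoing the normalization of $\sigma$. \qed

\subsection*{D\quad Proof of Theorems \ref{thm:abstract} and \ref{thm:main}}
\textbf{Proof of Theorem \ref{thm:abstract}.} Let $C$ be the constant in (H1)--(H3), and put $a_n=F_n-\zeta$. If some $a_n$ vanishes, then $s_i=0$ for $i>n$ and $\{w^i\}$ is eventually constant, so we are done. Assume that all $a_n>0$, and define the concave function
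\[
\chi(a)=2C\psi(a/2)+2\sqrt{2Ca}.
\]
Choose a closed ball $\mathcal B\subset U$ centered at $\tilde x$. We claim that
\begin{equation}\label{eq:chi}
\chi'(a_n)\,s_n\ge1\qquad\text{for all large $n$ with }w^n\in\mathcal B .
\end{equation}
If $a_n\le2Cs_n^2$, this follows from $\chi'(a_n)\ge\sqrt{2C/a_n}$. Otherwise (H1) gives $a_n/2<\Psi(w^n)-\zeta<3a_n/2<\eta$. The KL inequality, (H2) and the monotonicity of $\psi'$ then give $C\psi'(a_n/2)s_n\ge1$. This proves the claim.

By \eqref{eq:chi} and concavity, $s_{n+1}^2=a_n-a_{n+1}\le s_n(\chi(a_n)-\chi(a_{n+1}))$. Hence $2s_{n+1}\le s_n+\chi(a_n)-\chi(a_{n+1})$. If $n$ is large and $w^n,\dots,w^{n'}\in\mathcal B$, summation gives
\begin{equation}\label{eq:tail}
\sum_{i=n}^{n'+1}s_i\le2s_n+\chi(a_n).
\end{equation}
By (H3), $\|w^{n'+1}-\tilde x\|\le\|w^n-\tilde x\|+2C(2s_n+\chi(a_n))$. Since $\tilde x$ is a cluster point, we can choose $n$ so that the right side is less than the radius of $\mathcal B$. By induction, all later points lie in $\mathcal B$. Thus $\sum s_i<\infty$, and $w^n\to\tilde x$ by (H3). \qed

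\medskip\noindent
\textbf{Proof of Theorem \ref{thm:main}.} By Lemma \ref{lem:blocks} and Proposition \ref{prop:stat}, the point $\tilde x$ is critical and Theorem \ref{thm:abstract} applies. Hence $\sum s_n<\infty$ and $w^n\to\tilde x$. Now (H4) gives (i).

Under the hypothesis of (ii), the block lengths $k_{n+1}-k_n$ are bounded. By (H4), $\|\Delta^{k+1}\|\le C(s_n+s_{n+1})$ for $k_n\le k<k_{n+1}$. Summing proves (ii).

For (iii), let $S_n=\sum_{i\ge n}s_i$. We may assume that all $S_n>0$, since otherwise $\{x^k\}$ is eventually constant. For small $a$ we have $\chi(a)\le Ca^{1-\vartheta}$ and $\chi'(a)\le Ca^{-\vartheta}$. So \eqref{eq:chi} and \eqref{eq:tail} give $S_n\le Cs_n^{1/\gamma}$ for large $n$, where $\gamma=\vartheta/(1-\vartheta)\ge1$. In other words, $S_{n+1}\le S_n-cS_n^\gamma$. If $\gamma=1$, then $S_n$ decays geometrically. If $\gamma>1$, then $S_{n+1}^{1-\gamma}\ge S_n^{1-\gamma}+c(\gamma-1)$, so $S_n=O(n^{-1/(\gamma-1)})$. For $k_n\le k\le k_{n+1}$ we have $T_k\le2\hi(n+2)$, and $\|x^k-\tilde x\|\le CS_n$ by (H3) and (H4). This proves (iii). \qed

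\subsection*{E\quad Proof of Theorem \ref{thm:sharp}(i)}
We prescribe $\Psi$ on a finite set and take $g=\Psi-f$, with $g=+\infty$ elsewhere. By \eqref{eq:Q}, step $k$ minimizes
\begin{equation}\label{eq:prox}
\Psi(u)+\frac{b_k}2\|u-x^k-\alpha_k\Delta^k\|^2,\qquad b_k=\frac1{\lambda_k}-L,\qquad\alpha_k=\frac\beta{1-\lambda_kL}.
\end{equation}
Write $b'=1/\hi-L$ and $b''=1/\lo-L$.

\emph{Step 1: a track on a line.} Given speeds $v_0=0$ and $v_1,\dots,v_N>0$, and step sizes $\lambda_0=\hi,\lambda_1,\dots,\lambda_N$, put
\begin{gather*}
p_j=v_0+\dots+v_j,\qquad \ell=p_N,\qquad y_k=p_k+\alpha_kv_k,\\
\varphi_0=0,\qquad\varphi_{k+1}-\varphi_k=b_kv_{k+1}\big(\alpha_kv_k-\tfrac12v_{k+1}\big),\qquad J_k(j)=\varphi_j+\tfrac{b_k}2(p_j-y_k)^2 .
\end{gather*}
Expanding the squares gives
\begin{equation}\label{eq:J}
J_k(j+1)-J_k(j)=b_kv_{j+1}(y_j-y_k)\qquad\text{if }j<N\text{ and }\lambda_j=\lambda_k .
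\end{equation}
We construct a family of such tracks along which $\beta\to\beta^*$ and $\ell\to\infty$, the numbers $\varphi_j$ and $v_j$ stay uniformly bounded, and
\begin{description}
\item[(T1)] $J_k$ attains its minimum over $\{0,\dots,N\}$ at $\min\{k+1,N\}$, for $0\le k\le N$;
\item[(T2)] $\varphi_N=0$, and $\varphi_j+\frac{b'}2(\ell-p_j)^2\ge0$ for all $j$.
\end{description}
Since $J_0(1)=J_0(0)=0$, property (T1) also gives
\begin{equation}\label{eq:start}
\varphi_j+\tfrac{b'}2p_j^2\ge0\quad\text{for all }j .
\end{equation}

\emph{First case of \eqref{eq:bstar}.} Take $\lambda_k=\hi$, $v_1=\dots=v_N=1$ and $\beta=\frac N{N-1}\beta^*$, and let $N\to\infty$. The $y_k$ increase, so \eqref{eq:J} gives (T1). For $j\ge1$ we have $\varphi_j=-\frac{b'}2\frac{N-j}{N-1}$, which gives (T2) and boundedness.

\emph{Second case of \eqref{eq:bstar}.} Let $m=m_0$ as in Appendix A. Then $m<b'<2m<b''$, so
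\[
q':=\sqrt{\frac m{b'-m}}>1>q'':=\sqrt{\frac m{b''-m}} .
\]
For a large integer $n$, let $N=2n+\lceil(q'')^{-3n/2}\rceil$. Put $(\lambda_k,q_k)=(\hi,q')$ for $k<n$ and $(\lambda_k,q_k)=(\lo,q'')$ for $k\ge n$, and take
\[
v_j=(q')^{j-n}\ \ (1\le j\le n),\qquad v_j=(q'')^{j-n}\ \ (n\le j\le2n),\qquad v_j=(q'')^n\ \ (2n\le j\le N).
\]
By \eqref{eq:pi}, $(\beta^*)^2=\lambda_k^2m(b_k-m)$ for all $k$. So for $\beta=\beta^*$ we have
\[
\alpha_k=\frac{q_k}{1+q_k^2},\qquad
\Big(\varphi_{k+1}+\frac m2v_{k+1}^2\Big)-\Big(\varphi_k+\frac m2v_k^2\Big)=-\frac{b_k-m}2(v_{k+1}-q_kv_k)^2 .
\]
The right side vanishes for $1\le k<2n$. Thus, at $\beta=\beta^*$, we get $\varphi_N=O\big((q')^{-2n}+(q'')^{n/2}\big)\to0$.

As a function of $\beta$, the number $\varphi_N$ is affine with slope $\sum_kv_kv_{k+1}/\lambda_k\ge q''/\lo$. Choose $\beta$ to be its root. Then $\beta\to\beta^*$ as $n\to\infty$. The $\varphi_j$ are uniformly bounded because $\sum_jv_j^2$ is. For large $n$,
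\[
0<\alpha_k<\tfrac12\quad\text{for all }k,\qquad \tfrac12q''<\alpha_k<q''\quad\text{for }k\ge n .
\]
It follows that $p_k\le y_k<p_{k+1}$ for $k<N$, so the $y_k$ increase. It also follows that $\varphi_j$ decreases on $[0,n]$, increases on $[n,2n]$, and decreases to $0$ on $[2n,N]$. In particular, $\varphi_n$ is the smallest value.

For $k<n$, identity \eqref{eq:J} shows that $k+1$ minimizes $J_k$ on $\{0,\dots,n\}$. For $j>n$ we have $J_k(j)\ge J_k(n)$, because $y_k<p_n<p_j$. For $k\ge n$, the same identity shows that $\min\{k+1,N\}$ minimizes $J_k$ on $\{n,\dots,N\}$. For $j<n$ we have $J_k(j)\ge J_k(n)$, because $p_j<p_n\le y_k$. This proves (T1). Property (T2) holds for $j\ge2n$ because $\varphi_j\ge0$. It holds for $j<2n$ and large $n$ because $\ell-p_j\ge(q'')^{-n/2}\to\infty$.

\emph{Step 2: closing the track.} Orient the boundary of a square of side $\ell$ cyclically. On each side, give $\Psi$ the value $\varphi_j$ at distance $p_j$ from the initial vertex. This is consistent, since $\varphi_0=\varphi_N=0$.

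Start at rest at a vertex and use $\lambda_0,\dots,\lambda_N$. We check that following the track along the outgoing side is optimal in \eqref{eq:prox}. The extrapolated point lies on the line through this side, and (T1) handles the competitors on the side itself. A point on an adjacent side is no better than the common vertex, by Pythagoras' theorem, (T2), \eqref{eq:start} and $b_k\ge b'$. On the opposite side the objective is at least $\min_j\varphi_j+\frac{b'}2\ell^2$. For large $\ell$ this exceeds the uniformly bounded number $J_k(k)$.

Choose a member of the family with $\ell$ this large and $0<\beta\le\bb$. After $N+1$ steps the sequence is at rest at the next vertex. Repeating the step sizes gives a periodic sequence. \qed

\subsection*{F\quad Proof of Theorem \ref{thm:sharp}(ii)}
Here $\beta\in(\frac13,1)$. For convex $g$, a sequence is generated by iBPG exactly when
\begin{equation}\label{eq:normal}
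n^k:=\beta\Delta^{k-1}-\Delta^k\in\lambda_{k-1}\partial g(x^k),\qquad k\ge1 .
\end{equation}
We prescribe points $z^k$ and define
\begin{equation}\label{eq:avg}
x^{-1}=x^0=z^0,\qquad x^k=\beta x^{k-1}+(1-\beta)z^k .
\end{equation}
Then $n^k=-(1-\beta)(z^k-z^{k-1})$. The points $z^k$ will follow a chain of quarter turns, each of which increases the norm. The sequence then jumps to the origin, and inertia carries it back to its starting point.

\emph{Step 1: a quarter turn that increases the norm.} Since $\mu:=\beta/(1-\beta)>\frac12$, we can choose $\kappa\in(0,\frac12]$ and $j_0\ge1$ with $\mu(1-\beta^{j_0})>\frac12+\kappa$. Let $\kappa_j=-\frac12$ for $j\le j_0$ and $\kappa_j=\kappa$ for $j>j_0$. For a large integer $N$ and $\omega=\pi/(2N)$, define
\[
r_j=\exp\Big(\omega^2\sum_{i=1}^j\kappa_i\Big),\qquad Z_j=r_j(\cos j\omega,\sin j\omega),\qquad0\le j\le N .
\]
Set $Z_j=Z_0$ for $j<0$ and $Z_j=Z_N$ for $j>N$, and put
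\[
a_j=Z_j-Z_{j-1},\qquad X_j=(1-\beta)\sum_{l\ge0}\beta^lZ_{j-l}.
\]
For large $N$ we have $q:=r_N>1$.

Let $1\le j\le N$. We have $\cos j\omega\le\cos\omega\cos(j-1)\omega$ and $\sin(j-1)\omega\le\cos\omega\sin j\omega$. Together with $\cos\omega\le e^{-\omega^2/2}$ and $|\kappa_j|\le\frac12$, these give
\begin{equation}\label{eq:quadrant}
0\ne a_j\in(-\infty,0]\times[0,\infty).
\end{equation}
So all the vectors $a_i$ have nonnegative inner products with each other. Since $X_i-X_{i-1}=(1-\beta)\sum_l\beta^la_{i-l}$, we get
\begin{equation}\label{eq:forward}
\ip{a_j}{X_i-X_j}\ge(1-\beta)\beta\|a_j\|^2>0\qquad\text{for all }i>j .
\end{equation}
Next, $r_j=1+O(\omega)$ uniformly in $j$. For $0\le l\le j$, Taylor's formula gives
\begin{align*}
\ip{a_j}{Z_{j-l}}&=r_jr_{j-l}\big(\cos l\omega-e^{-\kappa_j\omega^2}\cos(l-1)\omega\big)\\
&=\omega^2\big(\kappa_j+\tfrac12-l\big)+O\big(\omega^3(1+l)^4\big).
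\end{align*}
For $l>j$ the inner product is the same as for $l=j$. Since $(1-\beta)\sum_l\beta^l\min\{l,j\}=\mu(1-\beta^j)$, we obtain
\[
\ip{a_j}{X_j}=\omega^2\big(\kappa_j+\tfrac12-\mu(1-\beta^j)\big)+O(\omega^3)
\]
uniformly in $j$. The coefficient of $\omega^2$ is at most $-\beta$ for $j\le j_0$, and at most $\kappa+\frac12-\mu(1-\beta^{j_0})<0$ for $j>j_0$. We can therefore fix $N\ge2$ such that $q>1$ and
\begin{equation}\label{eq:origin}
\ip{a_j}{X_j}<0,\qquad1\le j\le N .
\end{equation}

\emph{Step 2: a chain of quarter turns.} Fix $P\ge2$ with $\beta q^P>1$. Let $e_1,\dots,e_P$ be an orthonormal basis of $\R^P$, and put $e_0=-e_P$. For $0\le p<P$, define the similarity $I_p(y_1,y_2)=q^p(y_1e_p+y_2e_{p+1})$. For an integer $T>N$, let $K=PT$ and
\[
z^{pT+j}=I_pZ_j,\qquad0\le j\le T .
\]
This is consistent because $I_pZ_T=q^{p+1}e_{p+1}$. Define $x^{-1},\dots,x^K$ by \eqref{eq:avg}, and set
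\[
x^{K+1}=0,\qquad x^{K+2}=x^{K+3}=x^0 .
\]
All these points are bounded independently of $T$. We have $x^{pT+j}-I_pX_j=\beta^j(x^{pT}-z^{pT})$ and $\|x^{pT}-z^{pT}\|=O(\beta^{T-N})$. Thus $x^{pT+j}=I_pX_j+o(1)$ uniformly as $T\to\infty$.

We claim that, for large $T$,
\begin{equation}\label{eq:order1}
\ip{n^k}{x^i-x^k}\le0\qquad\text{for }1\le k<i\le K+1 .
\end{equation}
Write $k=pT+j$ with $1\le j\le T$. If $j>N$, then $n^k=0$. Otherwise $n^k=-(1-\beta)I_pa_j$. For $i\le(p+1)T$ the claim follows from \eqref{eq:forward}, whose lower bound does not depend on $i$ or $T$. For $i>(p+1)T$, the point $x^i$ is within $o(1)$ of the convex cone generated by $e_{p+1},\dots,e_P$. On this cone $\ip{I_pa_j}{\cdot}\ge0$, by \eqref{eq:quadrant} and because $\ip{e_p}{e_s}\le0$ for $s>p$. On the other hand, $\ip{I_pa_j}{x^k}$ tends to a negative limit by \eqref{eq:origin}. This proves \eqref{eq:order1}.

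For the last two steps, \eqref{eq:normal} gives
\[
n^{K+2}=-\beta x^K-x^0=(\beta q^P-1)e_0+o(1),\qquad n^{K+3}=\beta e_0 .
\]
We have $\ip{e_0}{z^k}\le r_1\cos\omega<1$ for $1\le k\le K$. Hence $\ip{e_0}{x^i-x^0}\le-(1-\beta)(1-r_1\cos\omega)$ for $1\le i\le K+1$. So we can fix $T$ such that \eqref{eq:order1} holds and also
\begin{equation}\label{eq:order2}
\ip{n^k}{x^i-x^k}<0\qquad\text{for }k\in\{K+2,K+3\},\ 1\le i\le K+1 .
\end{equation}

\emph{Step 3: strict inequalities.} Append to $z^k$ the coordinate $\eta/(k+1)$, for $0\le k\le K$ and a small $\eta>0$. Define $x^{-1},\dots,x^{K+3}\in\R^{P+1}$ by the same formulas as before. The new coordinate of $x^k$ decreases strictly for $0\le k\le K+1$, and that of $n^k$ is positive for $1\le k\le K$. Therefore all inequalities in \eqref{eq:order1} become strict. For small $\eta$, the finitely many inequalities \eqref{eq:order2} remain true.

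\emph{Step 4: the function and the step sizes.} Set $\lambda_K=\hi$ and start with the linear function $G(u)=\ip{n^{K+1}}{u}/\hi$. Regard $x^{K+1}$ as treated, and treat the other indices in the order $K,K-1,\dots,1,K+2,K+3$. At index $k$, replace $G$ by
\[
u\mapsto\max\big\{G(u),\ G(x^k)+\lambda_{k-1}^{-1}\ip{n^k}{u-x^k}\big\}.
\]
Every point $x^i$ treated earlier either equals $x^k$ or satisfies $\ip{n^k}{x^i-x^k}<0$. We can therefore choose $\lambda_{k-1}\in(0,\hi]$ so small that the values of $G$ at all these points are unchanged.

At the end, each affine piece is a minorant of $G$ that agrees with $G$ at its own point $x^k$. Let $g$ be $G$ plus the indicator function of a cube containing all the points. Then \eqref{eq:normal} holds for $1\le k\le K+3$. Since $(x^{K+2},x^{K+3})=(x^{-1},x^0)$, repeating the step sizes gives a periodic iBPG sequence. It is nonconstant because $x^0\ne0=x^{K+1}$. \qed

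\begin{thebibliography}{99}
\bibitem{AA} F.~Alvarez and H.~Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.} 9, 2001.
\bibitem{AS} F.~Atenas and M.~Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.
\bibitem{AB} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.
\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F.~Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.} 137, 2013.
\bibitem{AC} H.~Attouch and A.~Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. \emph{Math. Program.} 184, 2020.
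\bibitem{BBT} H.~H.~Bauschke, J.~Bolte and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley and L.~Mazet. Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.} 362, 2010.
\bibitem{BSTV} J.~Bolte, S.~Sabach, M.~Teboulle and Y.~Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{BCL} R.~I.~Bo\c{t}, E.~R.~Csetnek and S.~C.~L\'aszl\'o. An inertial forward--backward algorithm for the minimization of the sum of two nonconvex functions. \emph{EURO J. Comput. Optim.} 4, 2016.
\bibitem{CFS} H.~Chen, J.~Fan and A.~M.-C.~So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
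\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{Godeme} J.-J.~Godeme. Inertial Bregman proximal gradient under partial smoothness. arXiv:2501.17542, 2025.
\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{MJ} V.~V.~Mai and M.~Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. \emph{Proc. ICML}, 2020.
\bibitem{CoCaIn} M.~C.~Mukkamala, P.~Ochs, T.~Pock and S.~Sabach. Convex-concave backtracking for inertial Bregman proximal gradient algorithms in nonconvex optimization. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem{Ochs} P.~Ochs. Local convergence of the heavy-ball method and iPiano for non-convex optimization. \emph{J. Optim. Theory Appl.} 177, 2018.
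\bibitem{iPiano} P.~Ochs, Y.~Chen, T.~Brox and T.~Pock. iPiano: inertial proximal algorithm for nonconvex optimization. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{QMM} J.~Qiu, B.~Ma and A.~Milzarek. Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. Preprint, 2024.
\bibitem{Tadic} V.~B.~Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125, 2015.
\bibitem{ZH} S.~Zhang and N.~He. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. Preprint, 2018.
\bibitem{ZZP} X.~Zhang, H.~Zhang and W.~Peng. Inertial Bregman proximal gradient algorithm for nonconvex problem with smooth adaptable property. arXiv:1904.04436, 2019.
\end{thebibliography}

\end{document}
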